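\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Bin}{Bin}

\title{The complexity threshold for Max-Cut\\ with geometric edge weights in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Give the $i$-th of the $N$ edges of a graph the weight $r^{N-i}$. Max-Cut is then NP-hard for $r=1$ and is solved by a greedy rule for $r\ge2$. We locate the transition between these regimes when the graph is an arbitrary simple $3$-edge-connected graph and the order of its edges is uniformly random.

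For fixed $\eps>0$ and rational $r\ge 1+N^{-1/3+\eps}$, an exact deterministic algorithm runs in polynomial time on every such graph, for all but a fraction $1/N$ of the orders. For fixed rational $\alpha>1/3$ and $r=1+1/\lceil N^{\alpha}\rceil$, no polynomial-time algorithm succeeds on every such graph for a constant fraction of the orders, unless $\mathrm{NP}=\mathrm{RP}$. If either hypothesis on the graph is dropped, hardness holds for every rational $\alpha>0$.

The main tool is a bound for bond percolation on any simple graph with $N$ edges: for $p\le1/2$, with high probability no two vertices are joined through more than $N^{o(1)}(p^{-1/3}+p^{2/3}\sqrt N)$ pivotal edges. We also prove an isolation lemma for randomly permuted weights.
\end{abstract}

\noindent\textbf{Keywords:} Maximum cut, geometric weights, random order, computational threshold, percolation, isolation lemma

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 90C27; Secondary 68Q17, 68Q87, 60K35

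\section{Introduction}

In the maximum cut problem (Max-Cut), the vertices of an edge-weighted graph are split into two classes, and the edges between the classes should be as heavy as possible. The problem is NP-hard already for equal weights~\cite{GJS}. One would like to know which patterns of weights remove the difficulty; for patterns of signs, see~\cite{MRR}.

Mari\'c~\cite{Maric} studied geometric weights. List the edges as $e_1,\dots,e_N$ and give $e_i$ the weight
\[
w_i=r^{N-i},\qquad r>1 .
\]
For $K_n$ in lexicographic order, she determined the best of the cuts $\{1,\dots,k\}\mid\{k+1,\dots,n\}$ as a function of $r$, and conjectured that it is a maximum cut when $n\ge7$. She also asked about thresholds in other families. We do not treat the conjecture, which concerns one special order. We keep the weights, let the graph vary, and consider a typical order.

Both ends of the range of $r$ are understood. At $r=1$ we have the unweighted problem. For $r\ge2$ each weight exceeds the sum of the later ones, so in a connected graph the two-colouring of the maximum spanning tree is a maximum cut. This is the mechanism of the highly disordered spin glass of Newman and Stein~\cite{NS}; see also~\cite{CMB}. How fast must the weights decay before the problem becomes tractable?

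We answer this question for simple $3$-edge-connected graphs, a class that contains $K_n$ for $n\ge4$. The graph and $r$ are chosen first, and the order is then uniformly random. Our main result is that the transition takes place at
\[
r-1\approx N^{-1/3},
\]
in the following sense. If $\eps>0$ is fixed and $r\ge1+N^{-1/3+\eps}$ is rational, then on every such graph a maximum cut is found in polynomial time with probability at least $1-1/N$ (Theorem~\ref{thm:easy}). This covers every fixed rational $r>1$. If $r=1+1/\lceil N^\alpha\rceil$ for a fixed rational $\alpha>1/3$, then no polynomial-time algorithm has constant success probability on all such graphs, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). Neither hypothesis on the graph can be omitted: parallel edges, or edges in series, make the problem hard for every rational $\alpha>0$ (Proposition~\ref{prop:hyp}).

The exponent comes from percolation. The weights stay comparable over about $1/(r-1)$ consecutive edges. If the edges of $K_n$ are inserted in random order, the giant component forms during about $n^{2/3}\asymp N^{1/3}$ steps. The same critical window governs the phase transition of Max-Cut on random graphs~\cite{CGHS} and, according to scaling arguments, the crossover from strong to weak disorder for shortest paths~\cite{Sreenivasan}. For the algorithm we must show that no graph in our class, however irregular, builds a complicated structure in substantially fewer steps. This follows from a bound on pivotal edges that holds in every simple graph (Theorem~\ref{thm:pivotal}). On $K_n$ at $p=1/n$ the bound is $n^{1/3+o(1)}$, which is the scale of the diameter of critical components~\cite{NP}.

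The starting point for that bound is the fluctuation argument of Aizenman, Kesten and Newman~\cite{AKN}, which Hutchcroft~\cite{Hutchcroft} developed into the two-ghost inequality for unimodular transitive graphs. We use it without any symmetry and on two scales. Our treatment of near-ties is related to the isolation lemma~\cite{MVV,BV}, and in particular to its proof by an injection~\cite{TaShma}. Those results use independent weights, whereas here a fixed list is permuted.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pivotal} proves the percolation bound. Section~\ref{sec:easy} gives the algorithm, and Section~\ref{sec:hard} the matching hardness result. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $G$ have $N$ edges in the order $\pi=(e_1,\dots,e_N)$. The \textbf{cut vector} $\delta\in\{0,1\}^N$ of a bipartition has $\delta_i=1$ if $e_i$ joins the two classes. Its weight is $W(\delta)=\sum_i\delta_iw_i$, and $\mu$ denotes the maximum weight. The degree of $v$ in $G$ is $d(v)$. Paths have no repeated vertices.

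We generate the random order by giving the edges independent \emph{labels} $U_e$, uniform on $[0,1]$, and sorting them increasingly. At level $p$ an edge is \emph{open} if $U_e\le p$ and \emph{closed} otherwise. The open edges form a spanning subgraph $G_p$, whose components are the \emph{clusters}.

\begin{definition}[Height]
Let $u,v$ be vertices of a connected multigraph $C$, such as a cluster. An edge of $C$ is \emph{pivotal} for $(u,v)$ if its deletion separates $u$ from $v$. The \emph{height} $\hgt(C)$ is the largest number of pivotal edges of a pair of vertices.
\end{definition}

All paths from $u$ to $v$ traverse the pivotal edges in the same order and direction. If $v'$ is the far end of the $h$-th one, then the pivotal edges for $(u,v')$ are exactly the first $h$.

Throughout, $N$ is sufficiently large. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$, uniformly in the graph and in parameters such as $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p. We put
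\[
\Lambda=\lceil\exp(\ln^{2/3}N)\rceil ,
\]
so that $\Lambda=N^{o(1)}$ and $\Lambda$ exceeds every fixed power of $\ln N$. We use the Chernoff and Hoeffding bounds, and the following standard variant.

\begin{lemma}[Adaptive Queries]\label{lem:adaptive}
Suppose that edges are queried one at a time, each at most once, to learn whether they are open at level $p$. Suppose that the earlier answers determine the next query and whether it is \emph{counted}. Let $Q$ be the number of counted queries and $O$ the number of these that find an open edge. Then, for $0<\theta\le1$ and $x>0$,
\[
\Prob\bigl(|pQ-O|>\theta O+2x/\theta\bigr)\le2\ee^{-x}.
\]
\end{lemma}

\begin{proof}
For real $t$, the running value of $\exp(tO-pQ(\ee^t-1))$ is a supermartingale. By Markov's inequality with $t=\pm\theta$, outside an event of probability $2\ee^{-x}$ we have
\[
\frac{\theta O-x}{\ee^\theta-1}\le pQ\le\frac{\theta O+x}{1-\ee^{-\theta}} .
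\]
Now use $1-\theta\le\theta/(\ee^\theta-1)\le1$ and $\theta/(1-\ee^{-\theta})\le1+\theta$.
\end{proof}

\section{Pivotal Edges}\label{sec:pivotal}

In this section $0<p\le1/2$, and $G$ has at most $N$ edges and at most $2N$ vertices. No connectivity is assumed.

\subsection{A Square-Root Law for Multigraphs}

Let $G$ be a multigraph. Fix a set $M$ of \emph{marked} vertices, an integer $s\ge1$, and an enumeration of the edges, all independent of the labels.

The \emph{search} from $v$ starts with only $v$ discovered. It repeatedly queries the first unqueried edge from a discovered vertex to an undiscovered one. The latter vertex is the \emph{target} of the query, and it becomes discovered if the edge is open. The search stops when $s$ marked vertices have been discovered or no query is available. A query is \emph{marked} if its target is marked.

For $v_1,\dots,v_k$ in distinct clusters, consider the search from each $v_i$ separately, and count its marked queries whose target lies in the cluster of some $v_j$ with $j>i$. Let $I(v_1,\dots,v_k)$ be the sum of these counts.

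\begin{lemma}[Overlap]\label{lem:overlap}
W.o.p., for all $k$ and all $v_1,\dots,v_k$ in distinct clusters of $G_p$,
\[
I(v_1,\dots,v_k)\le\frac{5k\sqrt s\,\ln^2N}{p}.
\]
\end{lemma}

\begin{proof}
Put $\theta=s^{-1/2}$ and $x=\ln^2N$. Apply Lemma~\ref{lem:adaptive} to the search from each vertex, counting the marked queries.

For every tuple $(v_1,\dots,v_k)$, apply it also, with $kx$ in place of $x$, to the following procedure. For $i=k,\dots,1$, run the search from $v_i$ and count its marked queries, finish exploring the cluster without counting, and delete the cluster from $G$. A vertex $v_i$ that has already been deleted is skipped. No edge is queried twice. The total failure probability is at most $4N\ee^{-x}+2\sum_{k\ge1}(2N\ee^{-x})^k$, which is negligible.

Now let the $v_i$ lie in distinct clusters. Let $Q$ be the total number of marked queries in their separate searches, and let $O\le ks$ be the number of open ones. The joint procedure repeats these searches, except that it omits the queries into deleted clusters, all of which are closed. It therefore counts $Q-I$ queries, of which $O$ are open. Hence
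\[
pQ\le(1+\theta)O+2kx/\theta,\qquad p(Q-I)\ge(1-\theta)O-2kx/\theta .
\]
Subtracting gives $pI\le(2+4x)k\sqrt s$.
\end{proof}

Define $\hgt_M(C)$ in the same way as $\hgt(C)$, but counting only pivotal edges with a marked end.

\begin{lemma}[Square-Root Law]\label{lem:sqrt}
W.o.p., every cluster $C$ of $G_p$ satisfies $\hgt_M(C)\le\Lambda\sqrt{|C\cap M|}$.
\end{lemma}

\begin{proof}
The claim is trivial if $C$ has no marked vertex. Fix $1\le s\le2N$. Call $C$ a \emph{$y$-cluster} if $|C\cap M|\le s$ and $\hgt_M(C)\ge y$, and let $\Phi(y)$ be the expected number of $y$-clusters.

A search with parameter $s+1$ in such a cluster queries every edge leaving it. Apply Lemma~\ref{lem:overlap} to a tuple and to its reverse. W.o.p., any $k$ such clusters have at most $10k\sqrt{s+1}\,\ln^2N/p$ edges with a marked end running between them.

In a $3y$-cluster, take a pair with at least $3y$ pivotal edges having a marked end. Closing any one of those numbered $y+1,\dots,2y$ splits the cluster into two $y$-clusters. The probability of the original configuration is $p/(1-p)\le2p$ times that of the new one. Counting pairs of a configuration and an edge, we obtain
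\[
y\,\Phi(3y)\le20\sqrt{s+1}\,\ln^2N\cdot\Phi(y)+\nu ,
\]
where $\nu$ is negligible. With $y_0=\lceil30\sqrt s\ln^2N\rceil$ this gives $\Phi(3^{j+1}y_0)\le3^{-j}\Phi(3^jy_0)+\nu$, and so
\[
\Phi(3^jy_0)\le2N\cdot3^{-j(j-1)/2}+j\nu .
\]
For $j=\lfloor\frac12\ln^{2/3}N\rfloor$ the right side is negligible and $3^jy_0\le\Lambda\sqrt s$. A union bound over $s$ completes the proof.
\end{proof}

We shall apply this law after contracting the clusters of a slightly lower level. For that purpose we need to know that height survives the deletion of a few edges.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose that $(u,v)$ has at least $h$ pivotal edges in a connected multigraph. Keep each edge independently with probability $\rho\in(0,1]$. With probability at least $\rho^h$, the component of $u$ has height at least $h$.
\end{lemma}

\begin{proof}
Delete each edge at rate $1$ for time $\ln(1/\rho)$. Initially, and after each deletion of a non-pivotal edge, replace $v$ by the far end of the $h$-th pivotal edge for $(u,v)$. This is possible because such a deletion keeps $u$ and $v$ connected and leaves pivotal edges pivotal. The current pair thus has exactly $h$ pivotal edges until one of them is deleted. That happens at rate $h$, so with probability $\rho^h$ it does not happen.
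\end{proof}

\begin{proposition}[Change of Scale]\label{prop:scale}
Let $h\ge2$ be an integer and $p'=(1-1/h)p$. Call a cluster of $G_{p'}$ \emph{tall} if its height is at least $h$. Let $f$ be a deterministic nonnegative function of vertex sets such that, w.o.p., every cluster $C$ of $G_p$ contains at most $f(C)$ tall clusters. Then, w.o.p., every cluster $C$ of $G_p$ satisfies
\[
\hgt(C)\le2h+16\Lambda h\sqrt{f(C)} .
\]
\end{proposition}

\begin{proof}
Call an edge \emph{special} if its label lies in $(p',p]$ and it has an end in a tall cluster. Let $\mathcal A$ be the event that some pair in some cluster $C$ of $G_p$ has more than $\Lambda\sqrt{f(C)}$ special pivotal edges.

\textbf{Step 1: $\Prob(\mathcal A)$ is negligible.}
Condition on $G_{p'}$, contract its clusters, and mark the tall ones. The remaining edges are open at level $p$ independently, with probability $(p-p')/(1-p')\le1/2$. Special pivotal edges stay pivotal after the contraction and have a marked end. The claim follows from Lemma~\ref{lem:sqrt} and the hypothesis on $f$.

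\textbf{Step 2: A large height makes $\mathcal A$ likely enough.}
Condition instead on $G_p$, and suppose that a pair $(u,v)$ in $C$ has $Y>2h+16\Lambda h\sqrt{f(C)}$ pivotal edges. In particular $h\le N$. Each open edge belongs to $G_{p'}$ independently with probability $1-1/h$.

Let $e$ be one of the first $Y-h$ pivotal edges. It has label above $p'$ with probability $1/h$. Given this, Lemma~\ref{lem:thin}, applied to the component of $v$ in $C-e$, puts the far end of $e$ in a tall cluster with probability at least $(1-1/h)^h\ge1/4$. So the number $X\le Y$ of special pivotal edges has mean at least $Y/(8h)$. Consequently $X\ge Y/(16h)>\Lambda\sqrt{f(C)}$ with probability at least $1/(16h)$.

The conclusion therefore fails with probability at most $16N\,\Prob(\mathcal A)$.
\end{proof}

\subsection{Simple Graphs}

Now let $G$ be simple, and mark the vertices of large degree:
\[
M=\{v:\ p\,d(v)>1/2\}.
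\]
The components of $G_p-M$ will be called \emph{pockets}. If a pocket has more than $\Lambda$ vertices, then exploring it finds $\Lambda$ open edges within the first $\Lambda/(2p)$ queries. By the Chernoff bound, w.o.p.\ all pockets have at most $\Lambda$ vertices. In that case every connected subgraph of $G_p$ of height at least $\Lambda$ contains a marked vertex. Proposition~\ref{prop:scale}, with $h=\Lambda$ and $f(C)=|C\cap M|$, shows that w.o.p.
\begin{equation}\label{eq:firstscale}
\hgt(C)\le2\Lambda+16\Lambda^2\sqrt{|C\cap M|}\qquad\text{for every cluster $C$ of $G_p$.}
\end{equation}

The next lemma is where simplicity enters. Many large clusters would compete for the same vertices and overlap more than Lemma~\ref{lem:overlap} allows.

\begin{lemma}[Few Large Clusters]\label{lem:few}
W.o.p., at most $\Lambda^4(1+p^2N)$ clusters of $G_p$ contain $\Lambda p^{-2/3}$ or more marked vertices.
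\end{lemma}

\begin{proof}
We use searches with $s=\lceil\Lambda p^{-2/3}\rceil$, and put $k=\lceil\Lambda^4(1+p^2N)\rceil$.

\textbf{Step 1: One search seldom queries a given target.}
For distinct $u,w\in M$, let $A(u,w)$ be the number of neighbours of $w$ in $G$ that either equal $u$ or lie in a pocket joined to $u$ by an open edge. Condition on the pockets, and assume that each has at most $\Lambda$ vertices. The pockets containing a neighbour of $w$ have at most $\Lambda d(w)$ vertices in total. Since $G$ is simple, they send at most $\Lambda d(w)$ edges to $u$. As $p\,d(w)>1/2$, w.o.p.\ at most $2\Lambda p\,d(w)$ of these edges are open. Hence, w.o.p., for all $u$ and $w$,
\[
A(u,w)\le1+2\Lambda^2p\,d(w)\le3\Lambda^2p\,d(w).
\]
In a search from a marked vertex, each discovered vertex is marked or lies in a pocket joined by an open edge to a marked vertex discovered earlier. Such a search therefore makes at most $3\Lambda^2sp\,d(w)$ queries with target $w$.

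\textbf{Step 2: Most discoveries need many queries.}
For marked $v_1,\dots,v_k$, run their searches in this order. Omit queries whose target was discovered by an earlier search, and skip $v_i$ if it was itself so discovered. No edge is queried twice. Count a query with target $w\in M$ if it is among the first $\Lambda^3sp\,d(w)$ queries with that target in the whole procedure.

At most $2\Lambda^3spN$ queries are counted. Apply Lemma~\ref{lem:adaptive} with $\theta=1/2$ and $x=k\ln^2N$, and take a union bound over the tuples. W.o.p., for every tuple, the number of open counted queries is at most
\[
4\Lambda^3sp^2N+8k\ln^2N\le ks/4 .
\]

\textbf{Step 3: Comparison with the overlap bound.}
Assume the events of Steps 1 and 2 and of Lemma~\ref{lem:overlap}. Suppose that $k$ distinct clusters each contain at least $s$ marked vertices, and choose a marked $v_i$ in each. The procedure of Step 2 then omits only closed edges, so its queries discover $k(s-1)$ marked vertices. At least $ks/2$ of these are discovered by an uncounted query.

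Let $w$ be such a vertex, in the cluster of $v_i$. It was the target of more than $\Lambda^3sp\,d(w)\ge\Lambda^3s/2$ queries. By Step 1, at least half of them came from searches that started at some $v_j$ with $j<i$. Thus
\[
I(v_1,\dots,v_k)\ge\Lambda^3ks^2/8 .
\]
But $1/p\le s^{3/2}$, so Lemma~\ref{lem:overlap} gives $I(v_1,\dots,v_k)\le5ks^2\ln^2N$. This is a contradiction.
\end{proof}

A second change of scale combines these estimates.

\begin{theorem}[Pivotal Edges in Simple Graphs]\label{thm:pivotal}
Let $G$ be a simple graph with at most $N$ edges, and let $0<p\le1/2$. W.o.p., every cluster $C$ of $G_p$ satisfies
\[
\hgt(C)\le\Lambda^7\bigl(p^{-1/3}+p^{2/3}\sqrt N\bigr).
\]
\end{theorem}

\begin{proof}
Discard the isolated vertices of $G$. Take $h=\lceil\Lambda^3p^{-1/3}\rceil$ and $p'=(1-1/h)p\ge p/2$. Apply \eqref{eq:firstscale} and Lemma~\ref{lem:few} at level $p'$, with the marks of that level. W.o.p., all but at most $\Lambda^4(1+p^2N)$ clusters of $G_{p'}$ have height at most
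\[
2\Lambda+16\Lambda^2\sqrt{2\Lambda p^{-2/3}}<h .
\]
Proposition~\ref{prop:scale} with the constant function $f=\Lambda^4(1+p^2N)$ now gives $\hgt(C)\le2h+16\Lambda^3h\sqrt{1+p^2N}$, which implies the stated bound.
\end{proof}

\section{The Polynomial Regime}\label{sec:easy}

The algorithm builds the cut vector from left to right, looking a limited distance ahead. We show that each look-ahead problem is easy, and then that few candidates have to be kept.

\subsection{Windows}

\begin{definition}[Window]
The \emph{window} $G[i,\ell]$ is the multigraph obtained by contracting $e_1,\dots,e_i$ and deleting every $e_j$ with $j>i+\ell$.
\end{definition}

\begin{lemma}[From Height to Paths]\label{lem:paths}
Fix $k$. Let $G$ be a multigraph with at most $N$ edges and at most $2N$ vertices, and let $0<\tau\le p\le1/2$. Suppose that w.o.p.\ all clusters of $G_p$ have height at most $y$. Contract these clusters and keep only the edges with labels in $(p,p+\tau]$. The probability that the result contains a path with $k$ edges is at most $4N^2(y\tau/p)^k$ plus a negligible term.
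\end{lemma}

\begin{proof}
Fix vertices $u,v$ and a set $F$ of $k$ edges. Let $\mathcal E$ be the event that $F$ forms a path from the cluster of $u$ to that of $v$ when the clusters of $(G-F)_p$ are contracted. It does not depend on the labels of $F$. The set $F$ is such a path in the multigraph of the statement with probability $\tau^k\Prob(\mathcal E)$.

If $\mathcal E$ holds and all edges of $F$ are open at level $p$, which has probability $p^k\Prob(\mathcal E)$, then they are all pivotal for $(u,v)$. The expected number of paths is therefore at most $(\tau/p)^k\sum_{u,v}\E\binom{Y_{uv}}k$. Here $Y_{uv}$ is the number of pivotal edges for $(u,v)$ in $G_p$, taken as $0$ for different clusters. Finally, $Y_{uv}\le N$ always and $Y_{uv}\le y$ w.o.p.
\end{proof}

\begin{proposition}[Windows Have No Long Paths]\label{prop:window}
Fix $0<\eps<1/3$, and put $k=\lceil24/\eps\rceil$. Let $G$ be simple and $3$-edge-connected with $N$ edges, where $N$ is sufficiently large in terms of $\eps$, and let $\ell\le N^{1/3-\eps}/2$. With probability at least $1-N^{-2}$, no window $G[i,\ell]$ contains a path with $k$ edges.
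\end{proposition}

\begin{proof}
Put $\eta=N^{-2/3-\eps}$. Let $G(p)$ be obtained by contracting the edges with labels at most $p$ and deleting those with labels above $p+2\eta$. W.o.p.\ each interval $(j\eta,(j+1)\eta]\subseteq[0,1]$ contains at least $\ell$ labels. Then every window is a minor of $G(p)$ for some $p\in\eta\mathbb Z\cap[0,1)$. There are at most $N$ such $p$, and taking minors does not increase the length of a longest path. So it suffices to show, for each $p$, that $G(p)$ contains a path with $k$ edges with probability $O(N^{-4})$. Write $q=1-p$.

\textbf{Case 1: $p\le N^{-1/2-\eps/2}$.}
The squares of the adjacency eigenvalues of $G$ sum to $2N$, so $G$ has at most $N(2N)^{k/2}$ paths with $k$ edges. The expected number of these in $G_{p+2\eta}$ is at most $N(5N^{-\eps/2})^k$, and $G(p)$ is a minor of $G_{p+2\eta}$.

\textbf{Case 2: $N^{-1/2-\eps/2}<p\le1/2$.}
Use Lemma~\ref{lem:paths} with $\tau=2\eta$ and the bound $y$ of Theorem~\ref{thm:pivotal}. We have
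\[
y\tau/p=2\Lambda^7\eta\bigl(p^{-4/3}+p^{-1/3}\sqrt N\bigr)\le4\Lambda^7N^{-\eps/3}\le N^{-\eps/4},
\]
so the probability is $O(N^{-4})$.

For the remaining cases we bound the number $K(q)$ of clusters of $G_{1-q}$. In the time variable $\ln(1/q)$, closed edges open at rate $1$. While there are $K\ge2$ clusters, $3$-edge-connectivity provides at least $3K/2$ edges between different clusters. Hence $K-1$ decreases at least as fast as a population whose members die independently at rate $3/2$, and
\begin{equation}\label{eq:death}
K(q)-1\ \text{ is stochastically dominated by }\ \Bin(N,q^{3/2}).
\end{equation}

\textbf{Case 3: $N^{-2/3-\eps/2}\le q<1/2$.}
Condition on $G_{1-2q}$ and contract its clusters. By \eqref{eq:death}, w.o.p.\ at most $\Lambda^2(1+Nq^{3/2})$ vertices remain. Rescale the remaining labels from $(1-2q,1]$ to $(0,1]$. The level $p$ becomes $1/2$, and $2\eta$ becomes $\tau=\eta/q\le1/2$. Lemma~\ref{lem:sqrt}, with all vertices marked, gives the height bound $y=\Lambda^2(1+q^{3/4}\sqrt N)$. Since
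\[
2y\tau=2\Lambda^2\eta\bigl(q^{-1}+q^{-1/4}\sqrt N\bigr)\le4\Lambda^2N^{-\eps/2}\le N^{-\eps/4},
\]
Lemma~\ref{lem:paths} again gives probability $O(N^{-4})$.

\textbf{Case 4: $q<N^{-2/3-\eps/2}$.}
A path with $k$ edges requires $K(q)>k$. By \eqref{eq:death} this has probability at most $(Nq^{3/2})^k\le N^{-3\eps k/4}$.
\end{proof}

\subsection{Near-Optimal Cuts}

For $r<2$ different cuts can have equal or nearly equal weights. The following lemma controls these ties without any arithmetic condition on $r$.

\begin{lemma}[Isolation by a Random Order]\label{lem:isolation}
Let $G$ be any graph, $r>1$ and $1\le i\le N$. Let $\mathcal P_i(\pi)$ be the set of prefixes $\delta_1\dots\delta_i$ of cut vectors with $W(\delta)>\mu-(r-1)w_i$. For a uniformly random order $\pi$,
\[
\E\,|\mathcal P_i(\pi)|\le i+1+\binom i2 .
\]
\end{lemma}

\begin{proof}
There are $i+1$ words of the form $1^j0^{i-j}$. Any other word has its first $0$ at a position $a$ and its last $1$ at a position $c>a$. Fix $a$ and $c$. It suffices to give an injection from the corresponding pairs $(\pi,\mathbf x)$, with $\mathbf x\in\mathcal P_i(\pi)$, to the set of orders.

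Let $\delta$ be a cut witnessing $\mathbf x\in\mathcal P_i(\pi)$, regarded as a function on edges. Let $\mathbf x'$ be $\mathbf x$ with the letters at $a$ and $c$ exchanged. Form $\pi'$ by rearranging $e_a,\dots,e_c$ so that the prefix of $\delta$ becomes $\mathbf x'$, keeping the relative order of the cut edges and that of the uncut edges. This order depends only on $(\pi,\mathbf x)$.

Each cut edge of this block moves to the position of the preceding cut edge, and the first moves to $a$. Each uncut edge moves to the position of the next uncut edge, and the last moves to $c$. So cut edges of the block gain weight and uncut edges lose weight, each by at least $(r-1)w_i$.

Write $W'$ for the weight under $\pi'$. If a cut $\delta'$ differs from $\delta$ on some edge of the block, then
\[
W'(\delta)-W'(\delta')\ge W(\delta)-W(\delta')+(r-1)w_i>0 .
\]
Every maximum cut for $\pi'$ therefore agrees with $\delta$ on the block. Thus $\pi'$ determines the letters of $\mathbf x'$ at $a,\dots,c$. The earlier letters are ones and the later ones are zeros, so $\pi'$ determines $\mathbf x$. Undoing the rearrangement recovers $\pi$.
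\end{proof}

\subsection{The Algorithm}

\begin{theorem}[Main result: Polynomial Regime]\label{thm:easy}
There is a deterministic algorithm that, given a graph, an order of its edges and a rational $r>1$, returns a maximum cut, and that has the following property. Fix $\eps>0$. For every simple $3$-edge-connected graph with $N$ edges and every rational $r\ge1+N^{-1/3+\eps}$, its running time is polynomial in $N$ and the bit length of $r$ for all but a fraction $1/N$ of the orders. The degree of the polynomial does not depend on $\eps$.
\end{theorem}

\begin{proof}
Let $\ell$ be the least positive integer with $r^\ell(r-1)^2\ge2$, and put $T_i=\sum_{j>i+\ell}w_j$. Then
\begin{equation}\label{eq:tail}
2T_i<\frac{2w_i}{r^\ell(r-1)}\le(r-1)w_i .
\end{equation}
A word $\mathbf x\in\{0,1\}^i$ is \emph{feasible} if it is a prefix of a cut vector. In that case let $V(\mathbf x)$ be the maximum of $\sum_{j\le\min(i+\ell,N)}\delta_jw_j$ over the cut vectors with prefix $\mathbf x$.

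\textbf{Step 1: The lists.}
Let $\mathcal L_0$ consist of the empty word. For $i=1,\dots,N$, evaluate $V$ on all feasible one-letter extensions of the words in $\mathcal L_{i-1}$. Let $\mathcal L_i$ consist of those whose value is within $T_i$ of the largest value found. Return a word of $\mathcal L_N$.

\textbf{Step 2: Correctness.}
All values of $V$ are at most $\mu$, and the prefix of length $i$ of a maximum cut has value at least $\mu-T_i$. By induction this prefix lies in $\mathcal L_i$. Hence every word of $\mathcal L_i$ has value at least $\mu-2T_i$. As $T_N=0$, the output is a maximum cut. By \eqref{eq:tail} we also have $\mathcal L_i\subseteq\mathcal P_i(\pi)$.

\textbf{Step 3: Evaluating $V$.}
Feasibility is tested by propagating the two classes along $e_1,\dots,e_i$. A feasible word fixes the bipartition of each component formed by these edges, up to exchanging the classes. This leaves one bit for each vertex of $G[i,\ell]$, and each edge of the window contributes a term that depends on the bits at its ends.

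Take a depth-first search forest of the window. Every edge other than a loop joins a vertex to one of its ancestors. Working upwards, compute for each vertex, and each assignment of bits to its ancestors, the best contribution of the edges meeting its subtree. If the window has no path with $k$ edges, this finds $V(\mathbf x)$ with $2^kN^{O(1)}$ arithmetic operations on numbers of polynomial length.

\textbf{Step 4: Running time.}
We may assume $\eps<1/3$ and that $N$ is large. Then $\ell=O(N^{1/3-\eps}\ln N)$ is at most $N^{1/3-\eps/2}/2$. By Proposition~\ref{prop:window}, Step 3 applies to all windows with $k=\lceil48/\eps\rceil$, except with probability $N^{-2}$. By Lemma~\ref{lem:isolation}, $\E\sum_{i\ge1}|\mathcal L_i|\le N^3$. The lists therefore have total size at most $2N^4$, except with probability $1/(2N)$.
\end{proof}

\begin{remark}
The proof also applies if each edge has a sign, fixed before the order is drawn, which specifies whether it is rewarded for being cut or for being uncut. One replaces $\delta$ by the indicator of the rewarded edges. In the same range of $r$, the algorithm thus finds exact ground states of Ising spin glasses with coupling strengths $w_1,\dots,w_N$.
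\end{remark}

\section{The Hard Regime}\label{sec:hard}

We reduce from unweighted Max-Cut on a connected simple graph $H$ with $b$ edges, which is NP-hard~\cite{GJS}. Each edge of $H$ is replaced by gadgets whose terminals become connected at a sharply determined point of the order. Asymptotic notation refers to $b\to\infty$.

Fix a rational $\alpha\in(1/3,1)$; larger exponents will be easier. Choose a rational $\gamma>0$ with
\[
\gamma<\frac{1-\alpha}4,\qquad\frac32(1-\alpha)+4\gamma<1 .
\]
The second inequality is where $\alpha>1/3$ is needed. Put
\begin{gather*}
R=b^{10},\qquad N_0=\lceil R^{1/\gamma}\rceil,\qquad\kappa=\lceil\log_2N_0\rceil,\\
n=\bigl\lceil N_0^{3(1-\alpha)/4+\gamma}\bigr\rceil,\qquad a=\bigl\lceil\kappa^3N_0^{(1-\alpha)/4-\gamma}\bigr\rceil .
\end{gather*}
Our graph will have $N\in[N_0,N_0+2]$ edges. With $r=1+1/\lceil N^\alpha\rceil$ and $\beta=(N/n)\ln r$, we have
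\begin{equation}\label{eq:params}
\beta\sim N^{(1-\alpha)/4-\gamma},\qquad a\sim\kappa^3\beta,\qquad\beta^3/n\sim N^{-4\gamma}.
\end{equation}
An edge with label $U_e$ has position close to $NU_e$. We therefore work first with the independent \emph{ideal weights}
\[
\widetilde w_e=r^{N/n-NU_e}=\exp\bigl(\beta(1-nU_e)\bigr).
\]

\subsection{The Gadget}

Let $\Gamma$ consist of $K_{n,n}$, whose vertices we call \emph{inner}, and two terminals $x,y$. Each terminal is joined to each inner vertex by $a$ parallel edges. These parallel edges will disappear in the final construction.

\begin{lemma}[Cluster of a Terminal]\label{lem:terminal}
Let $p=(1+t)/n$, and let $z$ be the number of inner vertices in the cluster of $x$ in $(\Gamma-y)_p$. W.o.p., $z=O(a\beta)$ if $t=-1/\beta$, and $z=\Theta(tn)$ if $1/\beta\le t\le1/2$.
\end{lemma}

\begin{proof}
We use Sellke's construction~\cite{Sellke}. Explore the cluster, reading the answers to the queries with target $v$ from an independent sequence of Bernoulli$(p)$ variables attached to $v$. Let $\xi_v$ be the index of its first success. For $i\in\{0,1\}$, let $F_i(j)$ be the number of vertices on side $i$ with $\xi_v\le j$, and let $z_i$ be the number discovered on that side. A vertex on side $i$ is discovered exactly when $\xi_v\le a+z_{1-i}$. Thus $z_i=F_i(a+z_{1-i})$.

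For $a\le j\le2n$, the binomial variable $F_i(j)$ has mean
\[
n\bigl(1-(1-p)^j\bigr)=(1+t)j-\Theta(j^2/n).
\]
W.o.p.\ it is within $\kappa\sqrt j$ of its mean for all these $j$. Adding the equations for $z_0$ and $z_1$, and writing $Z=z+2a$, we get
\[
2a+tZ=\Theta(Z^2/n)+O(\kappa\sqrt Z),
\]
where the first term on the right is positive. The last term is $o(a+|t|Z)$, because $a+|t|Z\ge2\sqrt{aZ/\beta}$ and $a/\beta\sim\kappa^3$.

For $t=-1/\beta$ it follows that $Z=O(a\beta)$. For $t\ge1/\beta$ it follows that $Z^2/n=\Theta(a+tZ)$. Since $a=o(t^2n)$ by \eqref{eq:params}, both $Z$ and $z$ are then $\Theta(tn)$.
\end{proof}

Let $J$ be the minimum ideal weight of a set of edges separating $x$ from $y$ in $\Gamma$.

\begin{lemma}[Strength of the Gadget]\label{lem:gadget}
With probability $1-O(\kappa^6N^{-4\gamma})$, we have $1/\ee\le J\le\kappa^8$.
\end{lemma}

\begin{proof}
\textbf{Lower bound.}
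At level $(1+1/\beta)/n$, w.o.p.\ the cluster of $x$ in $\Gamma-y$ has $\Omega(n/\beta)$ inner vertices. The number of open edges from it to $y$ is then binomial with mean $\Omega(a/\beta)=\Omega(\kappa^3)$. So w.o.p.\ there is an open path from $x$ to $y$. All its edges have ideal weight at least $1/\ee$.

\textbf{Upper bound.}
Put $p_-=(1-1/\beta)/n$ and $p_+=(1+\kappa^2/\beta)/n$. Let $S$ be the cluster of $x$ in $\Gamma_{p_-}$. By Lemma~\ref{lem:terminal} and a union bound over the edges to $y$, we have $|S|=O(a\beta)$ and $y\notin S$, except with probability $O(a^2\beta/n)=O(\kappa^6N^{-4\gamma})$.

In that case let $D$ be the cluster of $y$ in $(\Gamma-S)_{p_+}$. It is contained in the cluster of $y$ in $(\Gamma-x)_{p_+}$, so w.o.p.\ $|D|=O(\kappa^2n/\beta)$. The number of edges between $S$ and $D$ is then at most
\[
(|S|+a)(|D|+a)=O(\kappa^5\beta n).
\]
Given $S$ and $D$, their labels are independent and uniform on $(p_-,1]$. W.o.p.\ only $O(\kappa^7)$ of them have label at most $p_+$, and each of these has ideal weight at most $\ee$. Every other edge leaving $D$ has label above $p_+$. Hence $J\le O(\kappa^7)+N\ee^{-\kappa^2}\le\kappa^8$.
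\end{proof}

\subsection{The Reduction}

\begin{theorem}[Main result: Hard Regime]\label{thm:hard}
Fix a rational $\alpha>1/3$ and a constant $c>0$. Suppose that a randomized polynomial-time algorithm finds a maximum cut for $r=1+1/\lceil N^\alpha\rceil$ with probability at least $c$ on every simple $3$-edge-connected graph, the $N$ edges being in uniformly random order. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Assume first that $\alpha<1$. The \emph{loss} of a cut is the weight of the edges it leaves uncut.

\textbf{Step 1: The graph.}
For each vertex $u$ of $H$, take a complete bipartite \emph{block} with sides $B_u^0,B_u^1$ of size $\kappa^2n$. For each edge $uv$ of $H$, oriented arbitrarily, take $R$ copies of $K_{n,n}$. In each copy, join every vertex on side $i$ to $a$ distinct vertices of $B_u^{1-i}$ and to $a$ distinct vertices of $B_v^i$. The number of edges so far is at most
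\[
(b+1)\kappa^4n^2+bR(n^2+4an)\le n^2N_0^{2\gamma}<N_0 .
\]
Add padding vertices, each joined to three vertices on one side of one block, until there are at least $N_0$ edges. The resulting graph $G$ is simple, is $3$-edge-connected, and has size polynomial in $b$.

\textbf{Step 2: Blocks are rigid.}
In a block, a set of $j\le\kappa^2n$ vertices has at least $j\kappa^2n/2$ edges leaving it. By a union bound over these sets, w.o.p.\ all blocks are connected at level $1/(2n)$. A cut that leaves some edge of a block uncut must then leave one of its open edges uncut. Such a cut has ideal loss at least $\ee^{\beta/2}$. Any other cut \emph{encodes} a bipartition $\sigma$ of $H$, where $\sigma_u\in\{0,1\}$ is the class containing $B_u^0$.

\textbf{Step 3: Ideal loss.}
Consider the cuts encoding $\sigma$, and one copy of $K_{n,n}$ for $uv$. Colour each vertex on side $i$ of the copy by its class plus $i$, modulo $2$. Contract the block of $u$ to a terminal of colour $\sigma_u$, and the block of $v$ to a terminal of colour $1-\sigma_v$. We obtain $\Gamma$, and the uncut edges are exactly those whose ends have different colours. The least ideal loss in this copy is therefore $0$ if $\sigma_u\ne\sigma_v$, and is its value $J$ otherwise. Padding vertices can be placed without loss.

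The $bR$ values $J$ are independent and identically distributed. By Lemma~\ref{lem:gadget}, with probability $1-o(1)$ they all lie in $[1/\ee,\kappa^8]$. Let $\bar J\ge1/\ee$ be the mean of $J$ truncated to this interval. By Hoeffding's inequality, with probability $1-o(1)$ the $R$ values belonging to each edge of $H$ have a sum within $\kappa^9\sqrt R=o(R/b)$ of $R\bar J$. Let $L(\sigma)$ be the number of edges of $H$ that $\sigma$ leaves uncut. Uniformly in $\sigma$, the least ideal loss of a cut encoding $\sigma$ is then
\begin{equation}\label{eq:loss}
R\bar J\,\bigl(L(\sigma)+o(1)\bigr).
\end{equation}

\textbf{Step 4: True weights.}
Rescale the true weights so that $e_i$ has weight $r^{N/n-i}$. W.o.p., every edge $e=e_i$ with $U_e\le2/n$ satisfies $|i-NU_e|\le\kappa\sqrt{N/n}$. The logarithms of its true and ideal weights then differ by at most
\[
\kappa\beta\sqrt{n/N}\le\kappa n^{-1/6}=o(1/b),
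\]
where we used $\beta^3\le n$ and $N^{4\gamma}\le n\le\sqrt N$. W.o.p.\ every other edge has position at least $3N/(2n)$, so both its weights are at most $\ee^{-\beta/2}$. Thus, uniformly over all cuts, the true loss is $1+o(1/b)$ times the ideal loss, up to an additive $o(1)$.

Let $L^*=\min_\sigma L(\sigma)\le b$. With probability $1-o(1)$, every maximum cut of $G$ has ideal loss at most $R\bar J(L^*+o(1))<\ee^{\beta/2}$. By Step 2 and \eqref{eq:loss}, it encodes a maximum cut of $H$.

\textbf{Step 5: The case $\alpha\ge1$.}
Replace each edge $uv$ of $H$ by $R=b^{10}$ copies of $K_{4,4}-uv$, with $u$ and $v$ on opposite sides and all other vertices new. This graph is simple and $3$-edge-connected, and $N=15bR$. Use the ideal weights $r^{-NU_e}\in[1/\ee,1]$. As in Step 3, a copy has least loss $0$ if $u$ and $v$ are in different classes. Otherwise its least loss is the minimum weight $J\in[1/\ee,3]$ of an edge set separating them. So \eqref{eq:loss} holds again. W.o.p.\ the rescaled true weights $r^{-i}$ agree with the ideal ones up to factors $1+O(\ln N/\sqrt N)=1+o(1/b)$. With probability $1-o(1)$, every maximum cut therefore restricts to a maximum cut of $H$.

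\smallskip
In both cases, running the assumed algorithm on a random order produces a maximum cut of $H$ with probability at least $c-o(1)$. The size of the cut produced can be checked. The decision version of unweighted Max-Cut thus lies in $\mathrm{RP}$.
\end{proof}

We finish by showing that both hypotheses of Theorem~\ref{thm:easy} are needed.

\begin{proposition}[Parallel and Series Edges]\label{prop:hyp}
Theorem~\ref{thm:hard} holds for every rational $\alpha>0$ if the class of graphs is enlarged either to all $3$-edge-connected multigraphs or to all connected simple graphs.
\end{proposition}

\begin{proof}
Choose an odd $R$, polynomial in $b$, such that $N=bR$ satisfies $\min(N,N^\alpha)\ge b^5$.

First replace each edge of $H$ by $R$ parallel edges. The weight of a bundle is a sum sampled without replacement. Its mean is $\frac1b\sum_iw_i$ and its variance is at most $\frac1b\sum_iw_i^2$. The variance divided by the squared mean is thus at most $bw_1/\sum_iw_i=O(b^{-4})$. By Chebyshev's inequality, with probability $1-O(1/b)$ all bundles are within a factor $1\pm1/(3b)$ of the mean.

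Next replace each edge of $H$ by a path with $R$ edges. As $R$ is odd, the least loss on a path is $0$ if its ends are in different classes, and is its smallest weight otherwise. With probability at least $1-b\ee^{-b}$, every path contains one of the last $b^2$ edges. These smallest weights then all lie between $1$ and $r^{b^2}=1+O(b^{-3})$.

In each case, with probability $1-o(1)$, every maximum cut restricts to a maximum cut of $H$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On simple $3$-edge-connected graphs with a random edge order, geometric weights make Max-Cut tractable long before each edge outweighs its successors. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the critical exponent for $r-1\approx N^{-\alpha}$ is $\alpha=1/3$. In particular, on $K_n$ almost every order gives an easy instance once $r\ge1+n^{-2/3+\eps}$.

Our hard graphs are specially constructed, and we do not know whether $K_n$ itself becomes hard for smaller $r$. The critical scale also remains open: our estimates lose factors $N^{o(1)}$, and they do not decide the case $r=1+N^{-1/3}$. Can the power of $\Lambda$ in Theorem~\ref{thm:pivotal} be replaced by a power of $\ln N$? Finally, the proof of Lemma~\ref{lem:isolation} uses no property of cuts. It would be interesting to find the corresponding exponents for other $0$--$1$ problems whose lexicographic version is easy.

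\end{document}
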